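# Can Random Dropouts Certify Every Small Score Edit? Deferred Acceptance in Smoothed Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing welfare bound for post-hoc fairness edits in matching markets needs each side to agree on one ranking. We remove this requirement for smoothed markets. Scores lie in $[0,1]$ and are arbitrary apart from independent smooth randomness, for which one random number per agent suffices. Our main theorem reduces worst-case edits to random attrition. Withdraw each proposer with probability $\varepsilon$ and run deferred acceptance on the unedited scores. Compare the result with any stable matching of any edit of size $\delta$, chosen after seeing the scores but not the withdrawals. The expected number of remaining proposers who prefer the edited outcome is at most a constant times $(L^2\delta)^{1/13}N/\varepsilon$, up to logarithms of $1/\delta$. Here $N$ is the number of agents and $L$ is the smoothness constant. Three consequences follow in the same model. Deferred acceptance is Hölder continuous in the scores, uniformly in $N$, on average over a random participation rate. Small edits barely change who is matched. Finally, a screen that only simulates dropouts bounds the effect of all small edits at once, and it has a converse. The exponents are not optimized.

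## 1. Introduction

A platform that allocates seats by deferred acceptance may need to correct its scores after deployment, for example to weaken the influence of a protected attribute. Even a slight correction can reverse a comparison at almost every seat, and each reversal can start a chain of rejections.

Singh and Prasad [1] bound the resulting welfare change when the market is vertical before and after the edit. None of their realistic markets meets this condition exactly, and their trained encoders also fail a relaxed version of it. They leave open the case of idiosyncratic preferences, as in residency matching.

That case has a real obstruction. Some markets sit at a tipping point, where an arbitrarily small edit changes the outcome of a constant fraction of agents (Section 4.2). A general guarantee must therefore refer to some measure of the market's fragility.

**Research question.** *Without a common ranking, is there a simple experiment on the unedited market that bounds the effect of every small edit?*

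We show that random attrition is such an experiment, provided the scores contain independent smooth randomness.

**Contributions.** All results below assume bounded scores with this randomness (Assumptions 1 and 2).

- We compare every approximately stable matching, agent by agent, with deferred acceptance after attrition (Theorem 1). The comparison is ordinal and fails for only a small expected fraction of agents. It needs no common ranking, short lists, large capacities or uniqueness.
- We prove that deferred acceptance is Hölder continuous in the scores when proposers participate at a random rate (Theorem 2). The edit may depend on all scores, but not on who participates.
- We give a screen for all small edits, together with a converse (Theorem 3).
- We show that no screen is needed for match status, or for partner quality when applicants share a quality ladder (Corollary 1).

Section 2 reviews earlier work and Section 3 states the results. Section 4 examines particular markets, Section 5 discusses scope, and Section 6 concludes. Complete proofs are in the supplementary material that follows.

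## 2. Related work

Table 1 compares the guarantees closest to ours.

*Table 1. Guarantees for perturbed matching markets.*

| Approach | Preferences | Schools or types | Conclusion |
|---|---|---|---|
| Post-hoc edits [1] | Vertical | Any number | Mean welfare bound |
| Robust matchings [2–4] | Arbitrary | Any number | Whether a matching stays stable |
| Continuum markets [6, 7] | Arbitrary | Fixed number | Continuity under uniqueness |
| **This work** | **Arbitrary, smoothed** | **Any number** | **Agent-level bounds for all small edits** |

**Post-hoc edits:** The closest work is [1]. Its proofs use the assortative form of the stable matching, which is unavailable here. Its bound is linear in the edit size and so has a better exponent on vertical markets.

**Robust and approximate stability:** Mai and Vazirani [2], Chen, Skowron and Sorge [3], and Ronen, Ravi and Kraus [4] study matchings that remain stable under perturbations. We ask how far the outcome moves when it does not remain stable. The observation that small score errors preserve approximate stability appears, for example, in Lin et al. [5].

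**Large markets:** Azevedo and Leshno [6] prove generic uniqueness and continuity with a fixed set of colleges. Sandholtz and Tai [7] characterize continuity in the population for finitely many types. Ashlagi, Kanoria and Leshno [8] show that one extra agent can transform a balanced random market. To our knowledge, no earlier modulus of continuity in the scores is uniform over the number of seats and over arbitrary underlying preferences on both sides.

**Techniques:** The model follows smoothed analysis [9]. Absorbing rejection chains at vacancies is an idea of Immorlica and Mahdian [10] and Kojima and Pathak [11]. Lemma 2 is a form of the improvement-cycle argument of Erdil and Ergin [12]. Summarizing a configuration by a short fingerprint goes back to Kleitman and Winston [13], and we use Marton's coupling inequality [14]. The new step, Lemma 3, combines these tools to turn small score errors at all agents into arbitrary errors at few agents.

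## 3. Methodology

### 3.1 Problem formulation

#### 3.1.1 Two-sided matching systems

Let $V=\mathcal A\cup\mathcal B$ consist of applicants and unit-capacity seats, and put $N=|V|$. A fixed bipartite graph lists the acceptable pairs. Agent $i$ gives a score $s_i(j)$ to every agent $j$ on the other side. Higher scores are preferred, ties are broken by index, and any acceptable partner is preferred to none.

For a matching $\nu$, the *cutoff* of $i$ is $c_i=s_i(\nu(i))$, with $c_i=-\infty$ if $i$ is unmatched. We write $\nu(Z)$ for the partners of a set $Z$. A set *covers* the blocking pairs if it meets each of them.

For a market $M$, the market $M-R$ is obtained by deleting all acceptable pairs that meet $R$. We write $\mathrm{DA}_{\mathcal P}(M)$ for deferred acceptance with proposing side $\mathcal P\in\{\mathcal A,\mathcal B\}$. Agents on the other side are *receivers*. We drop the subscript when $\mathcal P$ is fixed.

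#### 3.1.2 Smoothed scores

The *type* of $j$ is the vector $X_j=(s_i(j))_i$ of scores that $j$ receives. We identify the market with the array $X$. Below, $\Pi_j+v$ is the law $\Pi_j$ translated by $v$, and TV is total variation distance.

**Assumption 1 (Independence).** Scores lie in $[0,1]$. The types are independent, with laws $\Pi_j$ and joint law $\Pi$.

**Assumption 2 (Smoothness).** For some $L\ge1$, one of the following holds.

- **(a) One-sided.** The scores given by each applicant are deterministic and distinct. There is a random vector $\zeta\in\mathbb R^{\mathcal B}$, each coordinate of which has density at most $1$, such that $\mathbb E_\zeta\,\mathrm{TV}(\Pi_a,\Pi_a+h\zeta)\le Lh$ for all $a\in\mathcal A$ and $h>0$.
- **(b) Two-sided.** $\mathrm{TV}(\Pi_j,\Pi_j+h\mathbf 1)\le Lh$ for all $j\in V$ and $h>0$.

The seats are *editable* under (a), and all agents are editable under (b). Two models illustrate the assumptions.

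*One random number per agent.* Let $s_b(a)=f(a,b)+\theta_a$, where $f$ is any array with entries in $[0,1-\sigma]$ and the $\theta_a$ are independent and uniform on $[0,\sigma]$. Then (a) holds with $L=1/\sigma$, taking $\zeta$ to be $\mathbf 1$ times a uniform variable on $[0,1]$. Treating both sides this way gives (b).

*Embeddings.* Let $s_b(a)=\frac12+\langle x_a,y_b\rangle$ for arbitrary fixed unit vectors $y_b\in\mathbb R^d$. Suppose the $x_a$ are independent, $\|x_a\|\le\frac12$, and translation by $v$ moves the law of $x_a$ by at most $L_0\|v\|$ in total variation. Then (a) holds with $L=\max(1,L_0\sqrt d)$, taking $\zeta_b=\langle g,y_b\rangle$ for a standard Gaussian vector $g$. Seats may rank applicants in opposite orders.

Case (a) includes schools with capacities, since a school can be split into seats with identical scores.

#### 3.1.3 Post-hoc edits

Put $\delta_i=\delta$ if $i$ is editable, and $\delta_i=0$ otherwise.

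**Definition 1 (Edits and approximate stability).** A *$\delta$-edit* changes each score $s_i(j)$ by at most $\delta_i/2$. An *edit rule* is a measurable map $e$ that assigns a $\delta$-edit $e(X)$ to each score array $X$. A matching is *$(\delta,\alpha)$-stable* if some set $Z$ of at most $\alpha N$ agents meets every acceptable pair $ij$ with
$$s_i(j)>c_i+\delta_i\quad\text{and}\quad s_j(i)>c_j+\delta_j .$$

Every stable matching $\nu$ of a $\delta$-edit is $(\delta,0)$-stable. If the edit also withdraws a set $O$ of outliers, or rewrites their scores freely, then $\nu$ is $(\delta,2|O|/N)$-stable, with $Z=O\cup\nu(O)$. This covers the projector of [1], even when it is fitted to the same applicants. It also covers nonlinear and higher-rank edits.

### 3.2 Theoretical analysis

Throughout, $C$ denotes an absolute constant that may change between statements. We take $0<\delta\le1$ and
$$\ell=\log\frac5\delta,\qquad (L^2\delta\ell^2)^{1/13}\le\alpha\le1,\qquad \omega=\alpha\log\frac2\alpha .\tag{1}$$
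In particular, $\delta\le\alpha\le2\omega$ and $\omega<1$.

#### 3.2.1 Attrition in a fixed market

For $0<\varepsilon\le1$, an *$\varepsilon$-attrition* is a random set $R$ that contains each proposer independently with probability $\varepsilon$.

Let $\mu=\mathrm{DA}(M-R)$ and let $\nu$ be a matching of $M$. An *exception* is a proposer outside $R$ who strictly prefers $\nu$ to $\mu$, or a receiver who strictly prefers $\mu$ to $\nu$. Let $\mathrm{Ex}_M(R,\nu)$ be the number of exceptions.

**Lemma 1 (Absorption).** Let $M$ be any fixed market and $R$ an $\varepsilon$-attrition. Suppose $Z$ covers the blocking pairs of $\nu$.

1. If $\nu$ and $Z$ are fixed, then $\mathbb E\,\mathrm{Ex}_M(R,\nu)\le3|Z|/\varepsilon$ and $\mathbb E\,e^{\varepsilon\,\mathrm{Ex}_M(R,\nu)/6}\le2^{|Z|}$.
2. If $\nu$ and $Z$ are random, and possibly depend on $R$, then
$$\mathbb E\,\mathrm{Ex}_M(R,\nu)\le\frac C\varepsilon\Bigl(\alpha N+\mathbb E|Z|\log\frac2\alpha\Bigr).$$

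A receiver's *rejected proposers* under $\mu$ are those who find it acceptable and prefer it to their $\mu$-partners.

**Lemma 2 (Locality).** Let $\mu=\mathrm{DA}(M)$, and let $M'$ have the same acceptable pairs as $M$. Suppose each agent prefers the same set of partners to its $\mu$-partner in both markets. Suppose also that each receiver has the same best rejected proposer in both. Then $\mathrm{DA}(M')=\mu$.

#### 3.2.2 From score errors to exceptional agents

Lemma 1 does not suffice for score edits, because the blocking pairs of a $(\delta,0)$-stable matching need not have a small cover. The next lemma supplies the missing step.

**Lemma 3 (Transfer).** Suppose Assumptions 1–2 and (1) hold. Let $X$ have law $\Pi$ conditioned on an event of probability at least $e^{-\alpha^4N}$. Let $\nu$ be a $(\delta,\alpha)$-stable matching chosen as a measurable function of $X$, and let $e$ be an edit rule. Then $X$ can be coupled with a market $Y\sim\Pi$ and a set $D\subseteq V$ so that:

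1. $\mathbb E|D|\le3\alpha N$, and every agent ranks the agents outside $D$ identically in $X$ and $Y$;
2. for an independent $\varepsilon$-attrition $R$, we have $\mathbb E\,\mathrm{Ex}_{e(Y)}(R,\nu)\le C\omega N/\varepsilon$.

The proof records rounded cutoffs at a few random agents. This record confines almost all relevant near-ties to score sets of small measure. It carries little information, so resampling a few agents makes the market independent of it. A random shift then moves the decisive scores of deferred acceptance out of those sets. By Lemma 2, the near-ties can now be resolved in favor of $\nu$ without changing the outcome, and Lemma 1 applies.

#### 3.2.3 The attrition guarantee

For an $\varepsilon$-attrition $R$ of side $\mathcal P$, define
$$\Psi_{\mathcal P}(X)=\max_{\nu\ (\delta,\alpha)\text{-stable in }X}\ \mathbb E_R\,\mathrm{Ex}_X(R,\nu).$$

**Theorem 1 (Attrition dominates small edits).** Suppose Assumptions 1–2 and (1) hold. For either side $\mathcal P$ and every $\varepsilon\in(0,1]$,
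$$\mathbb E\,\Psi_{\mathcal P}\le\frac{C\omega}{\varepsilon}N,
\qquad
\mathbb P\Bigl(\Psi_{\mathcal P}>\frac{C\omega}{\varepsilon}N\Bigr)\le e^{-\alpha^4N}.$$

The maximum is taken after the scores are realized, and the theorem holds for every $N$. Applying it to both sides gives a bracket when $\omega\ll\varepsilon\ll1$. After any small edit, most applicants do no better than they would if a random $\varepsilon$-fraction of their rivals left. Most also do no worse than they would if a random $\varepsilon$-fraction of the seats closed and the seats proposed.

#### 3.2.4 Continuity of the mechanism

A *utility profile* gives each agent a utility $u_i\in[0,1]$ that is nondecreasing in its ranking of partners and is zero when it is unmatched. It may depend on $X$. Define
$$\rho(\mu,\nu)=\frac1N\sum_{i\in V}|u_i(\mu)-u_i(\nu)| .$$
Gains and losses do not cancel in $\rho$. It therefore controls the welfare of every large group as well as mean welfare.

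**Theorem 2 (Continuity at a random participation rate).** Suppose Assumptions 1–2 and (1) hold, and take the unedited scores as utilities. Let $0<\tau\le1$. Independently of $X$, draw $\pi$ uniformly from $[1-\tau,1]$, and let each proposer participate independently with probability $\pi$. Let $H$ be the set of absent proposers. Then, for every edit rule $e$,
$$\mathbb E\,\rho\bigl(\mathrm{DA}(X-H),\ \mathrm{DA}(e(X)-H)\bigr)\le C\sqrt{\omega/\tau}.$$

With the smallest $\alpha$ in (1), the bound has order $(L^2\delta)^{1/26}\tau^{-1/2}$, up to logarithms of $1/\delta$. It bounds the cost by a function of edit size, as requirement D4 of [1] asks. The edited scores need not be smooth or independent, and the market may have many stable matchings.

### 3.3 The deployment screening rule

A platform with a fixed population needs to know whether its own market is fragile. Fix a utility profile. Let $\Gamma(\delta,\alpha)$ be the largest distance $\rho$ between two $(\delta,\alpha)$-stable matchings. It bounds the effect of every $\delta$-edit under every stable mechanism.

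Let $R$ contain each agent of $V$ independently with probability $\varepsilon$. The *attrition width* is
$$\Delta_\varepsilon=\mathbb E_R\,\rho\bigl(\mathrm{DA}_{\mathcal A}(X-(R\cap\mathcal A)),\ \mathrm{DA}_{\mathcal B}(X-(R\cap\mathcal B))\bigr).\tag{2}$$

**Theorem 3 (Screen and converse).** Suppose Assumptions 1–2 and (1) hold. With probability at least $1-2e^{-\alpha^4N}$, and also after taking expectations of both sides,
$$\Gamma(\delta,\alpha)\le\Delta_\varepsilon+\varepsilon+C\omega/\varepsilon .\tag{3}$$
Conversely, every market satisfies $\Delta_\varepsilon\le\Gamma(0,2\varepsilon)+e^{-\varepsilon N/3}$.

**Definition 2 (Attrition screen).** Fix a tolerance $\kappa$, a number of trials $m$ and a failure probability $\eta$.

- **(S1) Simulation.** Draw $m$ independent sets $R$, and compute the two matchings in (2) for each.
- **(S2) Width.** Let $\hat\Delta$ be their mean distance, and put $\xi=\sqrt{\log(2/\eta)/(2m)}$.
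- **(S3) Verdict.** Return PASS if $\hat\Delta+\xi+\varepsilon+C\omega/\varepsilon\le\kappa$, with $C$ as in (3). Otherwise return FRAGILE.

By Hoeffding's inequality and Theorem 3, the following holds outside an event of probability $\eta+2e^{-\alpha^4N}$. PASS implies $\Gamma(\delta,\alpha)\le\kappa$, and FRAGILE implies
$$\Gamma(0,2\varepsilon)>\kappa-2\xi-\varepsilon-C\omega/\varepsilon-e^{-\varepsilon N/3}.$$
The screen uses $2m$ runs of the mechanism and never sees the edit. It need not be repeated when the fairness target changes.

## 4. Analytical evaluation

### 4.1 Outcomes that need no screen

**Corollary 1.** Under Assumptions 1–2 and (1), we have $\mathbb E\,\Gamma(\delta,\alpha)\le C\sqrt\omega$ in each of two cases.

1. Each $u_i$ is the indicator that $i$ is matched.
2. Applicants rank seats by common, distinct qualities $q_b\in[0,1]$, with $u_a(\mu)=q_{\mu(a)}$ for matched applicants and $u_b=0$ for seats.

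Part 1 is a robust rural hospitals theorem: all approximately stable matchings match nearly the same agents. Part 2 is the preference model of [1], with no agreement required among the seats. It bounds the change in any welfare function that is Lipschitz in partner quality.

### 4.2 A market at a tipping point

The averaging in Theorem 2 cannot be removed. The following example adds a feeder to the familiar two-type cycle, which also appears in [7].

Let $n$ be even. Schools 1, 2 and 3 have $n$ seats each, and school 4 has $n/2$. Four groups of $n$ applicants have the lists
$$G_1:(1,2),\qquad G_2:(2,1),\qquad G_3:(3,4,2),\qquad G_4:(3).$$
Applicants score first-choice seats above $2/3$ and all others below $1/3$. Each school scores applicant $a$ by $\theta_a/2$, with the $\theta_a$ independent and uniform on $[0,1]$. School 1 adds $1/2$ for $G_2$, and school 2 adds $1/2$ for $G_1$ and $G_3$. Assumption 2(a) holds with $L=2$.

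Fix $\delta\in(0,1)$, and consider the two edits that add $\pm\delta/2$ to the scores of $G_3$ at school 3. With probability tending to one, school 3 rejects $(1\mp\delta)n/2+o(n)$ members of $G_3$. After the first edit, school 4 takes them all. Applicant-proposing deferred acceptance then gives $G_1$ and $G_2$ their first choices.

After the second edit, more than $2n$ applicants compete for schools 1 and 2, so one of them is unmatched. Suppose school 2 holds a member of $G_2$. Stability forces the unmatched applicant to be in $G_2$, and then forces school 1 to hold $n$ further members of $G_2$. This is impossible. Hence $G_2$ fills school 1, and nobody in $G_1\cup G_2$ receives a first choice.

The two outcomes are at distance at least $(2n/3)/(7.5n)=4/45$. So for large $n$, one of the edits has expected effect above $0.04$, however small $\delta$ is.

### 4.3 A market with too little smoothing

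Take $n$ applicants and $n$ seats, with complete lists and a common quality ladder. Every seat scores $a$ by $\delta\theta_a$, so $L=1/\delta$. Every perfect matching is $(\delta,0)$-stable, including the one that reverses the order of the applicants.

Let applicants propose and take $\varepsilon\le1/4$. With probability tending to one, more than $n/3$ of the top two-thirds survive attrition. Every survivor in the bottom third is then an exception. Theorem 1 therefore needs the edit to be small relative to the smoothing.

## 5. Discussion

### 5.1 Interpretation of the guarantees

There can be exponentially many approximately stable matchings. Without smoothing they include the weakly stable matchings of any market with ties, where even finding a largest one is NP-hard [15]. With smoothing, Theorem 1 brackets each of them by two benchmarks that are easy to sample.

The guarantees also limit what a small edit can achieve. In a market that passes with a small tolerance, no $\delta$-edit can close a large outcome gap between large groups.

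### 5.2 Scope and limitations

The exponents are small and the constants are not optimized. The bounds show that worst-case sensitivity is controlled uniformly in the market size. They will not give useful numerical certificates at the edit sizes tested in [1].

Representations trained on the market itself may violate Assumption 1. The results then apply conditionally on the trained scores, once independent noise is added as in Section 3.1.2.

The screen concerns cost only and does not show that an edit closes a gap. A FRAGILE verdict refers to the whole set of approximately stable matchings, so a particular edit may still be harmless.

## 6. Conclusion and future work

For bounded scores with independent smooth randomness, the response to random dropouts controls the response to every small edit. This replaces verticality by a quantity that can be simulated in any market.

Three questions remain. The first is the optimal exponent in Theorem 1. The second is whether Theorem 2 holds for edits that see who participates. The third is whether, at most participation rates, each approximately stable matching is close to a single exactly stable one.

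## Supplementary material

### S.1 Standard tools

We use the following facts about markets with strict preferences [16, Chapter 2].

- **(F1)** Deferred acceptance returns the stable matching that is best for every proposer, whatever the order of proposals. All stable matchings match the same agents.
- **(F2)** Deleting entries from the ends of receivers' lists makes every proposer weakly worse off under deferred acceptance.
- **(F3)** Under either version of deferred acceptance, withdrawing agents from one side weakly helps the rest of that side and weakly hurts the other side.

Marton's inequality [14] states that any law $\Pi'$ can be coupled with a product law $\Pi$ on at most $N$ coordinates so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\Pi'\|\Pi)/2}$.

We also need a weighted union bound. Suppose random variables $(E_Q)_{Q\subseteq V}$ satisfy $\mathbb E\,e^{\varepsilon E_Q/6}\le2^{z+|Q|}$ for some $z\ge0$. Then
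$$\mathbb E\sum_Q(\alpha/2)^{|Q|}e^{\varepsilon E_Q/6}\le2^z(1+\alpha)^N .$$
For any random set $Q^*$, keeping only its term and applying Jensen's inequality gives
$$\mathbb E\,E_{Q^*}\le\frac6\varepsilon\Bigl(z+\alpha N+\mathbb E|Q^*|\log\frac2\alpha\Bigr).\tag{4}$$

Under Assumption 2(b), put $\zeta=U\mathbf 1$ with $U$ uniform on $[0,1]$. In both cases, each editable side then has a shift vector satisfying the inequality in 2(a).

Scores given by editable agents have no atoms. Indeed, an atom of mass $w$ would make the total variation distance at least $w$ for almost every shift, so $w\le Lh$ for all $h>0$. By independence, unedited scores almost surely have no ties.

### S.2 Proof of Lemma 1

Let $\mu=\mathrm{DA}(M-R)$, and let $\Lambda$ be the number of exceptional proposers. If a receiver $y$ is an exception, then either $\mu(y)$ is an exception or the pair $\{\mu(y),y\}$ blocks $\nu$. The pairs of $\mu$ are disjoint, so
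$$\mathrm{Ex}_M(R,\nu)\le2\Lambda+|Z| .\tag{5}$$
Let $Q^*$ be the set of proposers in $Z\cup\nu(Z)$. Then $|Q^*|\le|Z|$.

**Part 1.** Empty the list of each receiver in $Z$. Truncate the list of every other matched receiver just below its $\nu$-partner. By (F2), this can only increase $\Lambda$.

Consider a proposer $x\notin Q^*$. A surviving entry that $x$ prefers to $\nu(x)$ would give a blocking pair avoiding $Z$. So $\nu(x)$ is now first on the list of $x$, and the list is empty if $x$ is unmatched in $\nu$.

Run deferred acceptance by first letting the present proposers outside $Q^*$ take their $\nu$-partners. Then introduce the present members of $Q^*$ one at a time. Each starts a single rejection chain.

For $x\notin Q^*$, reveal whether $x\in R$ only when a chain first reaches $\nu(x)$. Given the past, this has probability $\varepsilon$. If $x\in R$, the receiver is vacant and the chain ends. A proposer outside $Q^*$ who is never revealed is not an exception.

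Each chain therefore accounts for at most a geometric number of exceptions, counting its initiator. So $\Lambda$ is stochastically dominated by $\Sigma=G_1+\dots+G_{|Z|}$, where the $G_r$ are independent and geometric on $\{1,2,\dots\}$ with mean $1/\varepsilon$. By (5), the number of all exceptions is dominated by $3\Sigma$. Both claims follow, since
$$\mathbb E\,e^{\varepsilon G_1/2}\le\mathbb E(1-\varepsilon/2)^{-G_1}=2 .$$

**Part 2.** For a fixed set $Q$, put $\nu_Q=\mathrm{DA}(M-Q)$ and $E_Q=\mathrm{Ex}_M(R,\nu_Q)$. The set $Q$ covers the blocking pairs of $\nu_Q$. By part 1, (4) applies with $z=0$.

The restriction of $\nu$ is stable in $M-(Z\cup\nu(Z))$. By (F1) and (F3), every proposer outside $Q^*$ weakly prefers $\nu_{Q^*}$ to $\nu$. Hence $\Lambda\le|Z|+E_{Q^*}$. Now combine (4) and (5). ∎

### S.3 Proof of Lemma 2

The matching $\mu$ is stable in $M'$. Let $\mu'=\mathrm{DA}(M')$, and suppose the set $I$ of proposers whose partners differ is nonempty. By (F1), each member of $I$ prefers $\mu'$.

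Each $y\in\mu'(I)$ has a rejected proposer under $\mu$. So $y$ is matched in $\mu$, and $\mu(y)\in I$. Counting shows that $\mu'(I)=\mu(I)$ and that all of $I$ is matched in $\mu$.

For $y\in\mu(I)$, let $r(y)$ be its best rejected proposer. Then $r(y)\in I$, since otherwise $r(y)$ and $y$ would block $\mu'$ in $M'$. Thus $y\mapsto\mu(r(y))$ maps $\mu(I)$ into itself and has a cycle.

Assign $r(y)$ to $y$ along this cycle. Some proposers gain and none loses. A pair blocking the new matching in $M$ would consist of a receiver and one of its rejected proposers. Off the cycle, this contradicts the stability of $\mu$. On the cycle, the receiver already holds its best rejected proposer. The new matching is therefore stable in $M$, contradicting (F1). ∎

### S.4 Locating the near-ties

Let $X$ and $\nu$ be as in Lemma 3, and choose the set $Z$ of Definition 1 as a function of $X$. Scores $s_i(j)$ and cutoffs $c_i$ refer to $X$ and $\nu$. Call an acceptable pair $ij\notin\nu$ *tempting* if
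$$s_i(j)\ge c_i-\delta_i\quad\text{and}\quad s_j(i)\ge c_j-\delta_j .$$
For matched $i$, put $I_i=[c_i-2\delta,c_i+2\delta]$.

**Lemma 4 (Windows).** On an extended probability space there exist:

- a random variable $F$, and a market $X'\sim\Pi$ independent of $F$, such that $D'=\{j:X'_j\ne X_j\}$ satisfies $\mathbb E|D'|\le2\alpha^2N$;
- a set $Z_1\supseteq Z\cup D'$ with $\mathbb E|Z_1|\le37\alpha N$;
- for each editable $i$, a set $W_i\subseteq\mathbb R$ of expected Lebesgue measure at most $15\alpha^2/L$, determined by $F$ and the $X'$-types on the side of $i$.

They have the following property. If $ij$ is tempting and avoids $Z_1\cup\nu(Z_1)$, then one endpoint, say $i$, is editable and matched, with $|s_i(j)-c_i|\le\delta$ and $I_i\subseteq W_i$.

*Proof.* Put
$$p=\frac{\alpha^4}{\ell},\qquad K=\frac1{p\alpha},\qquad k=\Bigl\lceil \frac K\alpha\Bigr\rceil,\qquad\beta=\frac\alpha K .$$

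**Step 1: the record.** Set $\hat c_i=+\infty$ for $i\in Z$, and $\hat c_i=-\infty$ for unmatched $i\notin Z$. Otherwise let $\hat c_i$ be the least multiple of $\delta$ that is at least $c_i+\delta$. Each $\hat c_i$ takes at most $5/\delta=e^\ell$ values.

Let $T$ contain each agent with probability $p$, independently of one another and of $X$. Put $F=(T,X_T,\hat c_T)$. By the chain rule,
$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(X_{V\setminus T}\mid F)\,\big\|\,\Pi_{V\setminus T}\bigr)\le\ell\,\mathbb E|T|+\mathrm{KL}(\mathrm{Law}(X)\|\Pi)\le2\alpha^4N .$$
The first term bounds the conditional mutual information contributed by $\hat c_T$.

Given $F$, couple $X_{V\setminus T}$ with $X'_{V\setminus T}\sim\Pi_{V\setminus T}$ by Marton's inequality, and draw $X'_T$ afresh. Then $X'$ has law $\Pi$ given $F$. Jensen's inequality gives $\mathbb E|D'|\le pN+\alpha^2N\le2\alpha^2N$.

**Step 2: lower bounds on cutoffs.** Fix an editable side $S$. In Steps 2–5, $i$ ranges over $S$ and $j$ over the other side. Let $\delta'$ be the common value of $\delta_j$. For a possible type $x$ of $j$, define
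$$g_j(x)=\max\{s_j(t):t\in T\cap S,\ tj\text{ acceptable},\ x_t>\hat c_t\},$$
with $\max\emptyset=-\infty$. This function is determined by $F$. Approximate stability gives
$$g_j(X_j)\le c_j+\delta'\qquad\text{for }j\notin Z.\tag{6}$$

Let $n_j$ count the acceptable $i$ with $s_i(j)>\hat c_i$ and $s_j(i)\ge g_j(X_j)$. Given $X$, list the acceptable $i$ with $s_i(j)>\hat c_i$ in the preference order of $j$. Then $n_j$ is the position of the first member of $T$, or the length of the list if there is none. Hence
$$\mathbb E\,n_j\le1/p.\tag{7}$$

**Step 3: marks.** Condition on $F$ and $X'_S$. The types $X'_j$ are still independent with laws $\Pi_j$. The agents of $S$ now take turns, in a fixed order, marking pairs $(j,x)$, where $x$ is a possible type of $j$. A pair is *live at $i$* if fewer than $k$ earlier agents have marked it.

For a vector $y$ indexed by the other side, let $\phi_i(y)$ be the least $r\in[0,1]$ such that
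$$\sum_{j:\ ij\text{ acceptable}}\Pi_j\{x:(j,x)\text{ is live at }i,\ g_j(x)\le y_j,\ x_i>r\}\le K .$$
The function $\phi_i$ is nondecreasing. Since scores have no atoms, the sum equals $K$ at $r=\phi_i(y)$ whenever $\phi_i(y)>0$. Put
$$r_i^-=\phi_i(X'_i),\qquad r_i^+=\phi_i(X'_i+2\delta'\mathbf 1).$$

Write $s'$ for scores in $X'$. Agent $i$ marks a live pair $(j,x)$, with $ij$ acceptable, in one or both of two ways:

- *strictly*, if $g_j(x)\le s'_j(i)$ and $x_i>r_i^-$;
- *weakly*, if $g_j(x)\le s'_j(i)+2\delta'$ and $x_i>r_i^+$.

We say that $i$ marks $j$ if it marks $(j,X'_j)$. The marked sets are determined by $(F,X'_S)$, so these events are conditionally independent across $j$. Each $j$ is marked by at most $k$ agents.

Let $\lambda_i(E)$ be the conditional expected number of agents $j$ weakly marked by $i$ with $s'_i(j)\in E$. This measure has total mass at most $K$.

**Step 4: windows.** Define
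$$W_i=[r_i^--4\delta,\ r_i^++3\delta]\ \cup\ \{v:\lambda_i([v-3\delta,v+3\delta])>\beta\}.$$
By Fubini's theorem, the second set has measure at most $6\delta K/\beta=6\delta\ell^2\alpha^{-11}$.

Under Assumption 2(a), $r_i^+=r_i^-$. Under 2(b), the function $\phi_i$ depends only on $F$ and the $X'$-types of earlier agents, so it is independent of $X'_i$. It takes values in $[0,1]$, and therefore $\mathbb E(r_i^+-r_i^-)\le2L\delta$. In both cases, (1) gives
$$\mathbb E|W_i|\le2L\delta+7\delta+6\delta\ell^2\alpha^{-11}\le15\alpha^2/L .$$

**Step 5: discarded agents.** We discard three kinds of agent.

Call $j$ *exhausted* if $k$ agents mark it. Each $i$ marks at most $2K$ agents in expectation. So the expected number of exhausted agents is at most $2KN/k\le2\alpha N$.

Call $i\notin D'$ *low* if $r_i^->0$ and $\hat c_i\le r_i^-$. Let $m_i$ be the number of agents that $i$ marks strictly. When $r_i^->0$, its conditional mean is $K$ and its conditional variance is at most $K$. So $m_i<K/2$ has conditional probability at most $4/K$.

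If a low $i$ strictly marks some $j\notin D'$, then $i$ is counted in $n_j$. Hence $\sum_{i\text{ low}}m_i\le\sum_jn_j+k|D'|$. By (7) and $k\le2K/\alpha$, the expected number of low agents is at most
$$\frac{4N}K+\frac2K\Bigl(\frac Np+2k\alpha^2N\Bigr)\le14\alpha N .$$

Call $i$ *unlucky* if it weakly marks two distinct agents whose scores $v,v'$ at $i$ satisfy $|v-v'|\le\delta$ and $\lambda_i([v-\delta,v+\delta])\le\beta$. By conditional independence, the expected number of such ordered pairs is at most $K\beta=\alpha$. So at most $\alpha N$ agents are unlucky in expectation.

Carry out Steps 2–5 for each editable side. Let $Z_1$ consist of $Z$, $D'$ and all discarded agents. Then $\mathbb E|Z_1|\le(1+2+2\cdot17)\alpha N=37\alpha N$.

**Step 6: tempting pairs.** Suppose a tempting pair avoids $Z_1\cup\nu(Z_1)$. Since it avoids $Z$, we can label it $ij$ so that $s_i(j)\le c_i+\delta_i$. Then $i$ is matched and $|s_i(j)-c_i|\le\delta_i$. There are no ties, so $i$ is editable.

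Agent $i$ is not low. So either $r_i^-=0$, or $r_i^-<\hat c_i<c_i+2\delta$. In both cases $c_i\ge r_i^--2\delta$. If also $c_i\le r_i^++\delta$, then $I_i$ lies in the first part of $W_i$.

Otherwise, $i$ scores both $j$ and $j'=\nu(i)$ above $r_i^+$. None of $i,j,j'$ lies in $Z\cup D'$, and neither $j$ nor $j'$ is exhausted. By (6),
$$g_j(X_j)\le s_j(i)+2\delta',\qquad g_{j'}(X_{j'})\le s_{j'}(i)+\delta' .$$
So $i$ weakly marks both. Since $i$ is not unlucky, $\lambda_i([c_i-\delta,c_i+\delta])>\beta$. Hence $I_i$ lies in the second part of $W_i$. ∎

### S.5 Proof of Lemma 3

**Step 1: the shift.** Take the objects of Lemma 4 and put $h=\alpha/L$. For each editable side $S$, draw its shift vector $\zeta^S=(\zeta_i)_{i\in S}$ independently of everything else. Use the zero vector for a side that is not editable.

Let $j$ be an agent and $S$ the opposite side. Given $\zeta^S$, take a maximal coupling of $\Pi_j$ and $\Pi_j+h\zeta^S$, and use it to draw $Y_j+h\zeta^S$ from $X'_j$. Do this with fresh randomness for each $j$. Given $F$ and the shifts, $Y$ then has law $\Pi$.

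By Assumption 2, $\mathbb P(Y_j+h\zeta^S\ne X'_j)\le\alpha$. Add all such $j$ to $D'$ to form $D$. Then $\mathbb E|D|\le3\alpha N$. Outside $D$, the scores given by any agent $i$ differ between $X$ and $Y$ by the constant $h\zeta_i$. This proves part 1.

We need one independence property:
$$\zeta^S\text{ is independent of }(F,X'_S,Y,R).\tag{8}$$
To see this, condition on $F$ and the shifts. The pairs $(X'_j,Y_j)$ are then independent. For $j\notin S$, the type $Y_j$ has law $\Pi_j$. For $j\in S$, the law of the pair involves only the other side's shift. The conditional law of $(X'_S,Y)$ therefore does not involve $\zeta^S$, which proves (8).

**Step 2: resolving near-ties.** Obtain $M$ from $e(Y)$ by adding $h\zeta_i$ to all scores given by each agent $i$. It has the same rankings as $e(Y)$. For $j\notin D$, the score of $j$ at $i$ in $M$ is within $\delta_i/2$ of $s_i(j)$.

Let $Z_2=Z_1\cup D\cup\nu(Z_1\cup D)$, so that $\mathbb E|Z_2|\le80\alpha N$. Let $J$ be the set of matched editable agents $i\notin Z_2$ with $I_i\subseteq W_i$. For $Q\subseteq V$, obtain $M^Q$ from $M$ by letting each $i\in J\setminus Q$ raise its score for $\nu(i)$ to $c_i+2\delta$. Each such score moves within $I_i$.

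We claim that $Z_2\cup Q$ covers the blocking pairs of $\nu$ in $M^Q$. A blocking pair that avoids this set also blocks in $M$, so it is tempting. By Lemma 4, it can be labeled $ij$ with $i\in J\setminus Q$ and $s_i(j)\le c_i+\delta$. In $M^Q$, agent $i$ then scores $j$ at most $c_i+3\delta/2$, which is below its score for $\nu(i)$. This contradiction proves the claim.

Put $E_Q=\mathrm{Ex}_{M^Q}(R,\nu)$. Conditionally on everything except $R$, Lemma 1 shows that (4) applies with $z=|Z_2|$.

**Step 3: preserving the outcome.** Let $\mu=\mathrm{DA}(M-R)$. The *decisive scores* of $i$ are its score in $M$ for $\mu(i)$ and, if $i$ is a receiver, its score for its best rejected proposer. Either may be absent. Let $Q^*$ be the set of $i\in J\setminus R$ with a decisive score in $I_i$.

Each decisive score equals a function of $(Y,R)$ plus $h\zeta_i$. For $i\in S$, the window $W_i$ is a function of $(F,X'_S)$. By (8) and the density bound on $\zeta_i$, a decisive score falls in $W_i$ with probability at most $\mathbb E|W_i|/h\le15\alpha$. Hence $\mathbb E|Q^*|\le30\alpha N$.

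At an agent $i\in J\setminus(Q^*\cup R)$, the raised score is not decisive and crosses no decisive score. Lemma 2 therefore gives $\mathrm{DA}(M^{Q^*}-R)=\mu$. For the same reason, every agent outside $R$ compares $\mu$ with $\nu$ identically in $M$ and $M^{Q^*}$. So $\mathrm{Ex}_{e(Y)}(R,\nu)=E_{Q^*}$, and (4) yields
$$\mathbb E\,\mathrm{Ex}_{e(Y)}(R,\nu)\le\frac6\varepsilon\,(81\alpha+30\omega)N\le\frac{C\omega N}\varepsilon .\qquad∎$$

### S.6 Proof of Theorem 1

Condition $X$ on any event $\mathcal E$ of probability at least $e^{-\alpha^4N}$. Let $\nu$ attain the maximum in $\Psi_{\mathcal P}$. Apply Lemma 3 with $e$ the identity.

Write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent attritions of rate $\varepsilon'=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. Put $\mu_1=\mathrm{DA}(Y-R_1)$. An agent compares $\mu_1$ with $\nu$ differently in $X$ and $Y$ only if one of its two partners lies in $D$. By transitivity,
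$$\mathrm{Ex}_X(R,\nu)\le\mathrm{Ex}_Y(R_1,\nu)+2|D|+\mathrm{Ex}_{X-R_1}(R_2,\mu_1).$$

Lemma 3 bounds the expectations of the first two terms. The set $D\cup\mu_1(D)$ covers the blocking pairs of $\mu_1$ in $X-R_1$, and $R_2$ is independent of these objects. By Lemma 1, the last term has expectation at most $6\,\mathbb E|D|/\varepsilon'$. Hence
$$\mathbb E[\Psi_{\mathcal P}\mid\mathcal E]\le C\omega N/\varepsilon .$$

Taking $\mathcal E$ to be the whole space gives the first claim. If the event $\{\Psi_{\mathcal P}>C\omega N/\varepsilon\}$ had probability at least $e^{-\alpha^4N}$, taking it as $\mathcal E$ would give a contradiction. ∎

### S.7 Proof of Theorem 2

Let $R$ be an independent $\varepsilon$-attrition.

**Step 1: the average response to attrition.** For any fixed market $M$ and any utility profile for $M$,
$$\mathbb E\sum_{i\notin R}\bigl|u_i(\mathrm{DA}(M-H-R))-u_i(\mathrm{DA}(M-H))\bigr|\le\frac{\varepsilon N}\tau .\tag{9}$$
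To prove this, let $w_i(\pi)$ be the expected utility of $i$ when $i$ is present and the other proposers participate at rate $\pi$. By (F3), $w_i$ is monotone and the $i$-th difference in (9) has a fixed sign. Given $\pi$, that term therefore has expectation at most $|w_i((1-\varepsilon)\pi)-w_i(\pi)|$.

The two arguments differ by at most $\varepsilon$, and $w_i$ is monotone with values in $[0,1]$. So the integral of this bound over $\pi$ is at most $\varepsilon$. Dividing by $\tau$ and summing over $i$ gives (9).

Put $\sigma_i=1$ for proposers and $\sigma_i=-1$ for receivers, and define
$$\rho_+(\mu,\nu)=\frac1N\sum_i\bigl[\sigma_i(u_i(\mu)-u_i(\nu))\bigr]_+ .$$
Let $\mu$ and $\mu^e$ be the unedited and edited outcomes in the theorem. Then $\rho(\mu,\mu^e)=\rho_+(\mu^e,\mu)+\rho_+(\mu,\mu^e)$.

**Step 2: proposers gain little.** The matching $\mu^e$ is $(\delta,0)$-stable in $X-H$. Theorem 1, applied given $H$, compares it with $\mathrm{DA}(X-H-R)$. Counting the agents of $R$ separately and using (9),
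$$\mathbb E\,\rho_+(\mu^e,\mu)\le C\omega/\varepsilon+\varepsilon+\varepsilon/\tau .$$

**Step 3: proposers lose little.** Split $R=R_1\cup R_2$ as in Section S.6. Given $H$ and $R_1$, apply Lemma 3 without conditioning, on the graph from which $H\cup R_1$ has been withdrawn. Use the edit rule $e$ and the matching $\nu=\mathrm{DA}(X-H-R_1)$.

Each of $X$ and $Y$ has law $\Pi$ given $(H,R_1)$, and $R_2$ is independent of all four. We may therefore let $Y$ play the role of the true market. So put
$$\mu=\mathrm{DA}(Y-H),\qquad\mu^e=\mathrm{DA}(e(Y)-H),\qquad\mu_2=\mathrm{DA}(e(Y)-H-R),$$
and take the scores of $Y$ as utilities.

Lemma 3 gives $\mathbb E\,\mathrm{Ex}_{e(Y)-H-R_1}(R_2,\nu)\le C\omega N/\varepsilon$. The set $D\cup\mu(D)$ covers the blocking pairs of $\mu$ in $X-H$, and $R_1$ is independent of $(X,H)$. Part 2 of Lemma 1, applied given $(X,H)$, therefore gives $\mathbb E\,\mathrm{Ex}_{X-H}(R_1,\mu)\le C\omega N/\varepsilon$.

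Suppose $i\notin R$ is an exception in neither comparison, and neither $\mu(i)$ nor $\nu(i)$ lies in $D$. Then
$$\sigma_iu_i(\mu)\le\sigma_iu_i(\nu)\le\sigma_iu_i(\mu_2)+\delta .$$
The term $\delta$ appears because the second comparison is made in edited scores.

Finally, apply (9) to $e(Y)$, taking as utilities its scores clipped to $[0,1]$. These are within $\delta/2$ of the scores of $Y$. This compares $\mu_2$ with $\mu^e$ and gives
$$\mathbb E\,\rho_+(\mu,\mu^e)\le C\omega/\varepsilon+6\alpha+\varepsilon+\varepsilon/\tau+2\delta .$$
Add the bounds of Steps 2 and 3, and choose $\varepsilon=\sqrt{\omega\tau}$. ∎

### S.8 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $\nu$ and $\nu'$ be $(\delta,\alpha)$-stable. Compare each with the two benchmarks in (2). If $i\notin R$ is an exception in none of the four comparisons, then $u_i(\nu)$ and $u_i(\nu')$ both lie between its two benchmark utilities. Averaging over $R$ gives
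$$\Gamma(\delta,\alpha)\le\Delta_\varepsilon+\varepsilon+2(\Psi_{\mathcal A}+\Psi_{\mathcal B})/N .$$
Theorem 1 now yields (3).

For the converse, $R$ covers the blocking pairs of each benchmark. Both are therefore $(0,2\varepsilon)$-stable unless $|R|>2\varepsilon N$. By Chernoff's bound, that event has probability at most $e^{-\varepsilon N/3}$. ∎

**Corollary 1.** It suffices to show $\Delta_\varepsilon\le2\varepsilon$ and to take $\varepsilon=\sqrt\omega$ in (3). In both cases, all stable matchings of $X$ give the same utilities. In case 1 this is (F1). In case 2 the stable matching is unique, because the seats choose in order of quality. So it is enough to show that withdrawing $r$ agents from one side changes utilities by at most $2r$ in total.

*Case 1.* By (F3), the remaining agents on that side can only become matched, and agents on the other side can only become unmatched. Counting pairs shows that the number of these changes equals the number of withdrawn agents who had been matched. The total change is at most $2r$.

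*Case 2.* If applicants withdraw, vacant seats stay vacant, so total utility does not rise. Only the withdrawn applicants lose, and they lose at most $r$ in total. The others therefore gain at most $r$. If seats withdraw, every applicant weakly loses and the remaining filled seats stay filled. The total loss is then at most $r$. ∎
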